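# The Worst-Case Memory Cost of Removing Public Randomization from Dynamic Decision Problems with Non-Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sufficient information approach of Tavafoghi, Ouyang and Teneketzis, agents who discard part of their history use a public randomization device to preserve everyone's expected utility in every period. We ask how much additional memory can replace the device in finite, time-invariant problems with horizon $T$.

Suppose that states and actions are commonly observed and that the transition probabilities take $m$ distinct nonzero values. Then $O(T^{m+1})$ memory states always suffice to reproduce the expected utilities exactly. For every $m$, some three-agent problem of this kind, with transcendental probabilities if $m\ge2$, requires $\Omega(T^{m+1}/\log T)$ states.

When the state is hidden, exact reproduction can require $2^{\Omega(T)}$ memory states, although with the device it requires no memory. We give two examples with two agents. In the first, all information is common and one parameter is irrational. In the second, the data are rational, the state is i.i.d., observations are private, and utilities depend only on actions. In this second example, any profile with $k$ memory states leaves some agent short by at least $k^{-O(1)}$ in every sufficiently late period.

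## I. Introduction

### A. Background and Motivation

When several agents control a system, a past observation can be useful in two ways. It can inform an agent about the system, and it can serve as a source of correlated randomness. The sufficient information approach of Tavafoghi, Ouyang and Teneketzis [1] keeps only what is needed for the first purpose.

Theorem 2 of [1] states that every strategy profile can be replaced by one that uses the compressed information and gives each agent the same expected utility in each period. The agents may have different utilities. The theorem assumes a public randomization device, which regenerates the discarded correlation.

As [1] observes, a team does not need the device to act optimally. With different utilities, the device cannot simply be dropped. For instance, two agents who share a channel may use yesterday's weather to decide who transmits today. That example is repaired by one bit of memory, so one might hope to strengthen the theorem by exchanging the device for a small addition to the information state. We determine the worst-case price of this exchange.

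### B. Related Literature

For one agent who observes the state, randomized Markov strategies reproduce all state-action marginals [2]. For several agents, Tang, Subramanian and Teneketzis [3] preserve equilibrium payoffs without a device through *unilaterally sufficient information*. Their condition requires the discarded information to act as private randomness, so it does not allow shared randomness to be discarded.

Public randomization is dispensable for the discounted total payoffs of sufficiently patient players in repeated games, because they can alternate between action profiles [4], [5]. Alternation does not preserve the expected utility of each period. A correlation device can improve finite-state controllers of a given size [6], and remembering past states can help a team that randomizes independently [7].

Producing correlated actions from correlated i.i.d. signals is the problem of non-interactive simulation [8]–[10]. Quantitative results there, including the recent lower bound of Wang [11], count samples. A lower bound on samples does not give one on memory, because samples can be processed as they arrive. We know of no earlier bounds on the memory needed to remove the device from [1].

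### C. Contribution

All problems below are finite and time-invariant, and the goal is to reproduce expected utilities period by period.

1. With commonly observed states and actions and $m$ distinct nonzero transition probabilities, $(m+1)\log_2T+O(1)$ bits replace the device. The coefficient $m+1$ is best possible for exact reproduction when real probabilities are allowed (Theorem 1).
2. With a hidden state, exact reproduction can require $\Omega(T)$ bits in addition to the common belief, even if all information is common (Theorem 2). This example has one irrational parameter.
3. With private observations, $\Omega(T)$ bits can be necessary even if the data are rational, the state is i.i.d., and utilities depend only on actions (Theorem 3). This bound tolerates an exponentially small error. It also rules out every finite memory over an infinite horizon (Theorem 4).

The whole history has $O(T)$ bits, so the linear bounds have the largest possible order.

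### D. Organization

Section II gives the model and three special cases. Section III defines the memory that we count. Section IV states the main results, Section V discusses them, and Section VI treats the infinite horizon. Section VII concludes. All proofs are in the Appendix.

### Notation

Subscripts index time and superscripts index agents. We write $x_+=\max\{x,0\}$ and $\|f\|_1=\mathbb E|f|$. Constants in asymptotic notation depend on the decision problem, but not on the horizon or the strategy profile.

## II. Model

We use the model of [1] with time-invariant primitives.

*1) System dynamics:* There are $N$ agents. The state $X_t\in\mathcal X$ has initial law $\eta$ and transition kernel $P(x'|x,a)$, where $a\in\mathcal A=\prod_i\mathcal A^i$ is the action profile. Before acting at time $t$, agent $i$ receives a private observation $Y^i_t$, and all agents receive a common observation $Z_t$. Each observation is a function of $(X_t,A_{t-1})$ and its own independent noise. All sets are finite. The full-support convention of [1] is met by restricting the time-one state space to the support of $\eta$.

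*2) Information structure:* The common information is $C_t=Z_{1:t}$. Agent $i$ also knows $Y^i_{1:t}$ and $A^i_{1:t-1}$.

*3) Strategies and utilities:* A strategy maps an agent's information to a distribution over his actions. Agents randomize independently unless a public device is mentioned. The *flow* of a profile $g$ is the array
$$J^i_t(g)=\mathbb E^g\,u^i(X_t,A_t),\qquad 1\le i\le N,\quad 1\le t\le T.$$
Theorem 2 of [1] asks for equality of all tail sums of this array, which is the same as equality of flows.

**Special Cases:**

*1) Perfect monitoring.* Here $Z_t=(X_t,A_{t-1})$. The dynamics, private observations and utilities are arbitrary. We let $m$ be the number of distinct nonzero values of $P(x'|x,a)$.

*2) Common observation of a hidden state.* An uncontrolled source emits one sign in $\{-1,1\}$ per period. It starts in phase one. After each period of phase one it moves, with probability $1/2$, permanently to phase two.

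Each phase has an independent hidden marked position, which equals $j\ge1$ with probability $2^{-j}$. Given the phases and marks, the signs are independent. A sign at the marked position of its phase has mean $\alpha=1/\sqrt2$, and all other signs are fair. This is a finite Markov chain whose state records the phase, the sign, and whether the mark of the current phase is past, present or future.

Two agents commonly observe the phase, the sign and the previous actions. They have no private observations. Their actions lie in $\{0,1\}$, and
$$u^1=\mathbf 1_{\{a=(0,0)\}},\qquad u^2=\mathbf 1_{\{a=(1,1)\}}.$$

*3) Private observation of an i.i.d. state.* Fix the rational constants
$$\rho=10^{-8},\quad K=2\rho^{-5}+1,\quad p=\frac2K,\quad \beta=\rho^4p,\quad \delta=\frac{\rho^2}{2K},\quad \theta^*=\rho+\frac{\rho^2}2 .$$
Thus $K$ is odd and $p<\rho^5$. Let
$$\mathcal D=\{\rho+j\delta:0\le j\le2K\}\subset[\rho,\rho+\rho^2].$$

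The states $X_t=(U_t,V_t)$ are i.i.d. The signal $V$ equals a blank symbol $*$ with probability $\beta$, equals $0$ with probability $\rho^3$, and is otherwise uniform on $\mathcal D\cup(-\mathcal D)$. Put $z(*)=0$ and $q(*)=1$. For $v\ne *$, put $z(v)=v$ and $q(v)=p$. The law of $U\in\{-1,0,1\}$ is given by
$$\mathbb P(U=0|V)=q(V),\qquad \mathbb P(U=\pm1|V)=\frac{1-q(V)\pm z(V)}2 .$$

Agent 1 observes $U_t$, agent 2 observes $V_t$, and there is no common observation. Agent 1 chooses $a^1\in\{-1,1\}$. Agent 2 chooses $a^2=(b,r)\in\{-1,1\}\times\{0,1\}$, where $b$ is a guess of $a^1$ and $r=1$ raises the stake for a fee. With
$$\phi(x,a^2)=xb+\rho^2r\,(xb-\theta^*),$$
the utilities are
$$u^1=\phi(a^1,a^2)+2a^1,\qquad u^2=\phi(a^1,a^2)-2a^1 .$$
Both agents want a correct guess, but they prefer opposite values of $a^1$.

## III. Sufficient Information and Memory

In each special case, the empty statistic is sufficient private information in the sense of [1, Definition 2]. Indeed, given $(C_t,A_t)$, private information changes neither the law of $Z_{t+1}$ nor any expected utility. The information state of [1] is therefore the belief $\Pi_t=\mathbb P(X_t=\cdot\,|C_t)$, which in these cases does not depend on the strategies.

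With the device, the conclusion of [1, Theorem 2] can be checked directly. In case 1, the agents use the device to draw $A_t$ from $\mathbb P^g(A_t=\cdot\,|X_t)$. Induction on $t$ shows that the law of $(X_t,A_t)$ is preserved, as in [2]. In cases 2 and 3, they draw $A_t$ from its law under $g$.

We now remove the device and add memory.

**Definition 1** (Memory size). A profile $\sigma$ has *memory size $k$* if each agent $i$ holds $M^i_t\in\{1,\dots,k\}$, with $M^i_0=1$, and privately draws $(M^i_t,A^i_t)$ from a kernel
$$\sigma^i_t(\,\cdot\mid M^i_{t-1},Y^i_t,Z_t,\Pi_{t-1},\Pi_t).$$
Here $\Pi_0$ is a constant.

The time, the exact belief, the newest observations and private randomness are all free. The kernels may depend on $T$ and on the profile to be imitated.

**Definition 2** (Reproduction and domination). A profile $\sigma$ *reproduces* $g$ if $J^i_t(\sigma)=J^i_t(g)$ for all $i,t$. It *dominates* $g$ if $J^i_t(\sigma)\ge J^i_t(g)$ for all $i,t$.

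Our upper bound achieves reproduction. Our lower bounds hold even for domination.

## IV. Main Results

**Theorem 1** (Perfect monitoring).

*(i) Consider a problem with perfect monitoring and $m$ distinct nonzero transition probabilities. Every profile is reproduced by a profile of memory size $O(T^{m+1})$. The memory can be taken to be the same for all agents and to be updated deterministically.*

*(ii) For every $m\ge1$ there is such a problem, with three agents and binary actions, in which for every large $T$ some profile can be dominated only with memory size $\Omega(T^{m+1}/\log T)$. Its transitions are fair coin tosses when $m=1$ and have transcendental probabilities when $m\ge2$.*

The exponent has two sources. Histories of length at most $T$ have $O(T^m)$ different products of transition probabilities. In addition, the agents' own randomization can be confined to $O(T)$ histories, each of which creates a bounded number of new scales of probability. The construction rearranges equally likely histories so that a bounded number of memory states per product and scale is enough.

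The bound fails when the state is hidden, even though the agents receive the exact belief for free.

**Theorem 2** (Common observations). *In special case 2, for every $T\ge3$, there is a deterministic profile that can be dominated only with memory size at least $2^{\lfloor (T-3)/2\rfloor}$.*

Here exponentially many histories have the same belief but different probabilities, and the flow forces the agents to tell them apart.

In special case 3 the past says nothing about the current state. Define a profile $g^*$ as follows. At time $t$, agent 1 plays the first nonzero entry of $U_{1:t}$, or a fair private sign if there is none. Agent 2 computes the conditional mean of this action,
$$Q_t=\sum_{j=1}^t z(V_j)\prod_{l<j}q(V_l).$$
He guesses the sign of $Q_t$, breaking ties arbitrarily, and raises exactly when $|Q_t|>\theta^*$. Both agents then receive
$$v_t=\mathbb E\,\psi^*(Q_t),\qquad\text{where}\quad \psi^*(x)=\max_{a^2}\phi(x,a^2)=|x|+\rho^2(|x|-\theta^*)_+ .$$

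**Theorem 3** (Private i.i.d. observations). *In special case 3, without the device:*

*(i) Every profile satisfies $\min_iJ^i_t\le v_t$ for all $t$.*

*(ii) Let $s\ge2$ and $t\ge4s$ be integers. Every profile of memory size $k<2^s-1$ satisfies*
$$\min_iJ^i_t<v_t-\beta^{11s}.$$

*In particular, for $T\ge8$, dominating $g^*$ requires memory size at least $2^{\lfloor T/4\rfloor}-1$.*

The proof first shows that, to approach $v_t$, agent 1 must nearly follow a priority list. He inspects his signals in some fixed order and uses the first nonzero one, up to sign. Agent 2 must then compare a number written in the non-integer base $K/2$ with $\theta^*$. The agents may choose the priority order, but every order makes this comparison expensive.

## V. Discussion

### A. Comparison with other Settings

The cost in Theorem 3 comes from imperfect correlation. If $U_t$ and $V_t$ were independent, private randomization would reproduce every flow without memory. If both signals and the actions were commonly observed, Theorem 1 would give polynomially many memory states.

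Theorem 3 uses only the utilities of period $t$. It therefore also applies to a team that collects utility only at time $T$ and maximizes the smaller of two expected utilities. Without the device, such a team can need $\Omega(T)$ bits to act optimally.

### B. Limitations

Theorem 1(i) bounds memory, not the time needed to compute the kernels. Theorems 1(ii) and 2 allow no error in the flow. Theorem 3 allows a small error, and its constants have not been optimized.

We do not determine the best exponent in Theorem 1 for rational probabilities with $m\ge2$. We also leave open the case in which states are observed and actions are hidden.

## VI. Extension to Infinite Horizon

The infinite-horizon results of [1] seek information states with a time-invariant domain. In special case 3, $v_t$ converges to some $v_\infty\in(0,1)$.

With a public fair sign in each period, a stationary memoryless profile gives both agents exactly $v_\infty$. Agent 1 plays the sign. Agent 2 copies it with probability $(1+v_\infty)/2$ and never raises. Without the device, no finite memory achieves this even in the limit.

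**Theorem 4.** *In special case 3, without the device, there are constants $c,c'>0$ with the following properties. Every profile of memory size $k\ge2$, stationary or not, satisfies*
$$\min_iJ^i_t<v_t-k^{-c}\qquad\text{for all }t\ge12\log_2k.$$
*For every sufficiently large $k$, some profile of memory size $k$ gives both agents at least $v_\infty-k^{-c'}$ in all sufficiently late periods.*

## VII. Conclusion

In finite, time-invariant problems with perfect monitoring, public randomization can be exchanged for logarithmically many bits of memory, and we found the worst-case coefficient. With a hidden state, exact reproduction of the flow can require a constant fraction of the history, even when that history is irrelevant to all present and future states. The equivalence in [1] therefore has no general device-free version with $o(T)$ additional bits.

## Appendix

The proofs are self-contained. Citations indicate where techniques come from.

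**Lemma 1.** *In special cases 1 and 2, without the device, the agents' private observations, memories and current actions are independent across agents given $C_t$.*

*Proof.* The joint probability of $c_t$ and these variables is a product. It has one factor that depends only on $c_t$, and one factor for each agent that depends only on $c_t$ and that agent's variables. ∎

In particular, if agents choose the same action almost surely at a common history, that action is deterministic there.

### Proof of Theorem 1(i)

We preserve the law of $(X_t,A_t)$ for every $t$. This amounts to $D=T|\mathcal X||\mathcal A|$ numbers. By Lemma 1, we may replace $g^i_t$ by $\mathbb P^g(A^i_t=\cdot\,|C_t)$. So assume that $g$ depends only on common histories $h=(x_1,a_1,\dots,x_t)$.

*Step 1: Few histories need randomization.* This is a vertex argument as in [12], [13]. Fix the strategies of all agents except $i$. Let $r(h,a^i)$ be the product of agent $i$'s action probabilities along $h$, multiplied by $g^i(a^i|h)$.

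These nonnegative variables satisfy one equation for each $h$. The sum $\sum_{a^i}r(h,a^i)$ equals the variable of the preceding history and agent $i$'s action there, or equals $1$ at time one. Conversely, every nonnegative solution defines a strategy. The $D$ numbers are linear in $r$.

Choose a vertex of the polytope of solutions that preserve them. Let $\mathcal H^+$ be the set of histories with $\sum_{a^i}r(h,a^i)>0$. The constraint columns of the positive variables are linearly independent, and they vanish in the equations of histories outside $\mathcal H^+$. Hence there are at most $|\mathcal H^+|+D$ positive variables.

Every history in $\mathcal H^+$ has at least one positive variable, so at most $D$ histories have more than one. Choose deterministic actions outside $\mathcal H^+$.

After doing this for each agent in turn, at most $ND$ histories involve any randomization. Call these histories *mixed*, and keep the name $g$ for the resulting profile.

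*Step 2: Types.* Consider only histories of positive probability under $g$. Give each mixed history its own *label*, and label every other history by the action profile taken there. Each label $l$ specifies a product distribution $l(\cdot)$ on $\mathcal A$.

The *origin* of a history is its last mixed proper prefix together with the action profile taken there. If there is no such prefix, the origin is the initial state.

The *type* of a history consists of its current state, its origin, and the vector that counts how often each of the $m$ transition probabilities has occurred. This vector determines the time. The number of types is therefore at most
$$B=|\mathcal X|\,(|\mathcal X|+ND|\mathcal A|)\,T^m=O(T^{m+1}).$$
All histories of a type $\tau$ have the same probability $w(\tau)$. Let $n(\tau)$ be their number, and let $n(\tau,l)$ be the number with label $l$.

A *move* is a tuple $(\tau,l,a,x')$ with $n(\tau,l)>0$ and $l(a)P(x'|x,a)>0$, where $x$ is the state of $\tau$. A move determines the next type $\tau'$, and
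$$w(\tau')=w(\tau)\,l(a)P(x'|x,a),\qquad n(\tau')=\sum_{\text{moves into }\tau'}n(\tau,l).\tag{1}$$

*Step 3: Rearrangement.* We number histories in the manner of enumerative coding [14]. Create *addresses* $(\tau,j)$ for $1\le j\le n(\tau)$. Divide the addresses of type $\tau$ into consecutive intervals $I(\tau,l)$ of lengths $n(\tau,l)$.

By (1), the addresses of a type $\tau'$ after time one can be tiled by translated copies of the intervals $I(\tau,l)$, one copy for each move into $\tau'$. Fix such tilings.

Define a new profile whose memory is an address. At time one the state determines the address. At an address in $I(\tau,l)$, the agents play $l(\cdot)$. After observing $(a,x')$, they apply the translation of the move $(\tau,l,a,x')$.

Each later address is reached from exactly one address by exactly one move. By (1) and induction, every address of type $\tau$ has probability $w(\tau)$. Under both profiles, therefore,
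$$\mathbb P(X_t=x,A_t=a)=\sum_{\tau,l}n(\tau,l)\,w(\tau)\,l(a),$$
where $\tau$ ranges over the types with time $t$ and state $x$.

*Step 4: Compression.* Place a *primary cut* between consecutive addresses of one type whenever their labels differ. There are at most $|\mathcal A|B+ND$ primary cuts.

Now proceed backward in time. If a cut separates two consecutive addresses that are images under the same move, place a cut between their preimages. Each primary cut generates at most one cut at each earlier time.

Call a maximal interval of addresses of one type that contains no cut a *cell*. At any time there are at most $(|\mathcal A|+1)B+ND$ cells. The label is constant on each cell. Each move maps a cell into a single cell, because a cut inside the image would have been pulled back. The agents can therefore store the cell in place of the address. ∎

### Proof of Theorem 1(ii)

We use a counting argument of the kind introduced in [15].

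*The problem.* Take $m$ algebraically independent positive numbers and rescale them to $q_1,\dots,q_m$ with sum $1/2$. The monomials in the $q_j$ of any fixed degree are linearly independent over $\mathbb Q$.

At every transition, a fresh symbol $(j,e)\in\{1,\dots,m\}\times\{0,1\}$ is drawn with probability $q_j$. The state consists of the latest symbol and a mode, which is *waiting* or *running*. The initial state is waiting, with symbol $(1,0)$. The system keeps waiting if agent 3 plays $0$ and the new symbol is $(1,0)$. Otherwise it runs forever. The nonzero transition probabilities are exactly $q_1,\dots,q_m$.

There are no private observations, and
$$u^1=\mathbf 1_{\{\text{running},\ a=(0,0,0)\}},\quad u^2=\mathbf 1_{\{\text{running},\ a=(1,1,1)\}},\quad u^3=\mathbf 1_{\{\text{waiting},\ a^1=a^2=0\}}.$$
The utilities sum to at most one.

*Many flows.* Fix $\xi_1,\dots,\xi_T\in(0,1)$ that are algebraically independent over $\mathbb Q(q_1,\dots,q_m)$. Consider the following target profiles. While waiting, agents 1 and 2 play $0$, and agent 3 plays $0$ with probability $\xi_t$. While running, all three agents play the same deterministic function of the history. Under these profiles the utilities sum to one almost surely.

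The probability that agent 3 ends the waiting at time $s$ is
$$b_s=q_1^{s-1}\xi_1\cdots\xi_{s-1}(1-\xi_s).$$
Take $T/2\le t\le T$, $1\le s\le T/4$, and a monomial $q^\nu$ of degree $t-s$. At least $2^{t-s}$ histories at time $t$ follow this exit and have probability $b_sq^\nu$. We may prescribe action $1$ on any number of them between $0$ and $2^{t-s}$, separately for each $(t,s,\nu)$. We prescribe $0$ on all other running histories.

For fixed $t$, the numbers $b_sq^\nu$ are linearly independent over $\mathbb Q$, so different choices give different flows. The base-two logarithm of the number of flows is at least
$$\sum_{t,s}(t-s)\binom{t-s+m-1}{m-1}=\Omega(T^{m+2}).\tag{2}$$

*Few small profiles.* Suppose that a profile of memory size $k$ dominates one of these targets. Its utilities must sum to one almost surely, and it must reproduce the target.

Agents 1 and 2 therefore play $0$ while waiting, so there is only one waiting history at each time. The ratio $J^3_{t+1}/J^3_t$ forces agent 3 to play $0$ there with probability $\xi_t$, for $t<T$. In running mode the agents are unanimous, so by Lemma 1 their action is a deterministic function of the history. The flow is thus determined by agent 1's action function.

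For each input of each of agent 1's kernels, select one output of positive probability. By induction along any history of positive probability, using Lemma 1, the run of this deterministic machine has positive conditional probability. The machine therefore computes the same action function.

There are at most $(2k)^{kLT}$ such machines, where the constant $L$ bounds the number of values of $(Z_t,\Pi_{t-1},\Pi_t)$. If size $k$ suffices for all targets, then (2) gives $k\log_2(2k)=\Omega(T^{m+1})$. Hence $k=\Omega(T^{m+1}/\log T)$. ∎

### Proof of Theorem 2

For a sign string $b$, put $w(b)=\sum_j2^{-j}b_j$, with $w=0$ for the empty string. This encoding of binary expansions by a finite chain goes back to [16].

Consider a signal history of length $T$ with strings $b$ and $b'$ in the two phases. Averaging over the marks shows that its probability is
$$c\,(1+\alpha w(b))(1+\alpha w(b'))=c\Big(1+\tfrac12w(b)w(b')\Big)+\alpha\,c\,\big(w(b)+w(b')\big),\tag{3}$$
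where $c>0$ is rational and depends only on the two lengths.

Let $g$ play $(0,0)$ before time $T$. At time $T$, it plays $(1,1)$ on the event $E^*=\{w(b)+w(b')>0\}$ and $(0,0)$ otherwise.

Since $u^1+u^2\le1$, a dominating profile must reproduce $g$. It therefore plays $(0,0)$ before $T$, and the agents agree almost surely at $T$. By Lemma 1, it plays $(1,1)$ on a deterministic set $E$ of signal histories, and $\mathbb P(E)=\mathbb P(E^*)$.

Because $\alpha$ is irrational, these two probabilities have the same coefficient of $\alpha$. By (3), $E^*$ maximizes that coefficient. Hence $E$ contains every history with $w(b)+w(b')>0$ and no history with $w(b)+w(b')<0$.

Let $n=\lfloor(T-1)/2\rfloor$. Consider the $2^{n-1}$ first-phase strings $b$ of length $n$ with $b_1=1$, each followed by the start of phase two with $b'_1=-1$. The values $w(b)$ are the odd multiples of $2^{-n}$ in $(0,1)$. The possible final values of $-w(b')$ are the odd multiples of $2^{-(T-n)}$ in $(0,1)$. Since $T-n>n$, any two of these strings require opposite final actions under some common continuation.

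From time $n+1$ on, the belief depends only on the second-phase string. The laws of $M^1_{n+1}$ after these $2^{n-1}$ histories must therefore have disjoint supports. This gives $k\ge2^{n-1}$. ∎

### Lemmas for Theorem 3

Lexicographic rules similar to $g^*$ are extremal in other noise-stability problems; see [18]. We need a stability statement for our source that holds for any number of signals.

Write $\bar p=\mathbb P(U=0)=\beta+(1-\beta)p\in[p,2p]$. For a function $h$ of $U_{1:t}$, put
$$\mu_h=\mathbb E[h|V_{1:t}],\qquad \chi_j=\frac{U_j}{\sqrt{1-\bar p}},\qquad \Lambda(h)=\sum_j\big(\mathbb E[h\chi_j]\big)^2 .$$

For one signal, the functions $1$, $\chi$ and
$$\chi'=\frac{\mathbf 1_{\{U=0\}}-\bar p}{\sqrt{\bar p(1-\bar p)}}$$
form an orthonormal basis. Their conditional means given $V$ are orthogonal, by sign symmetry. Moreover,
$$\mathbb E\mu_\chi^2=\frac{\mathbb Ez(V)^2}{1-\bar p}\le\rho^2(1+3\rho),\qquad \mathbb E\mu_{\chi'}^2=\frac{\beta(1-p)}{\bar p}\le\rho^4 .$$
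Expanding $h$ in the product basis, as in [8], gives
$$\operatorname{Var}\mu_h\le\rho^2(1+3\rho)\Lambda(h)+2\rho^4\,\mathbb Eh^2\le2\rho^2\,\mathbb Eh^2.\tag{4}$$

The $\chi_j$ are independent and symmetric, and their fourth and sixth moments are at most those of a standard Gaussian. Hence every linear combination $W$ of them with $\mathbb EW^2=1$ satisfies
$$\mathbb EW^4\le3,\qquad\mathbb EW^6\le15.\tag{5}$$

A *list* $\ell$ of length $n$ consists of distinct times $j_1,\dots,j_n\le t$ and signs $\epsilon_1,\dots,\epsilon_n$. For $f:\{-1,0,1\}^t\to[-1,1]$, let $f^\ell$ equal $\epsilon_iU_{j_i}$ for the first $i$ with $U_{j_i}\ne0$. If there is no such $i$, let $f^\ell=f$.

**Lemma 2.** *If $\mathbb E|\mu_f|-|\mathbb Ef|\ge\rho-2\rho^2$, then some list $\ell$ of length one satisfies*
$$\mathbb E|\mu_f|\le\mathbb E|\mu_{f^\ell}|-\tfrac\rho2\|f-f^\ell\|_1 .$$

*Proof.* We first find a dominant coordinate, by a simple version of the theorem of Friedgut, Kalai and Naor [17].

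Put $\Gamma=\mathbb E|\mu_f|-|\mathbb Ef|$ and $\Lambda=\Lambda(f)\le1$. Cauchy–Schwarz and (4) give
$$\rho^2(1-4\rho)+2\Gamma|\mathbb Ef|\le\Gamma^2+2\Gamma|\mathbb Ef|\le\operatorname{Var}\mu_f\le\rho^2(\Lambda+4\rho).$$
Thus $\Lambda\ge1-8\rho$ and $|\mathbb Ef|\le5\rho^2$.

Let $c_j=\mathbb E[f\chi_j]$ and $W=\sum_jc_j\chi_j/\sqrt\Lambda$. Then $\mathbb E|W|\ge\mathbb E[fW]=\sqrt\Lambda$, so $\mathbb E(|W|-1)^2\le16\rho$. By (5),
$$\mathbb E\big[(W^2-1)^2(|W|+1)^2\big]\le2(\mathbb EW^6-\mathbb EW^4)\le28 .$$
Cauchy–Schwarz now gives $\mathbb E(W^2-1)^2\le22\sqrt\rho$. Expanding the fourth moment gives
$$\mathbb E(W^2-1)^2\ge2\Big(1-\sum_jc_j^4/\Lambda^2\Big)\ge2\Big(1-\max_jc_j^2/\Lambda\Big).$$
Hence some $j$ has $c_j^2\ge1-12\sqrt\rho$. By sign symmetry, assume $c_j>0$. Let $\ell$ consist of this $j$ with sign $+1$.

Let $f_+,f_-,f_0$ be the restrictions of $f$ to $U_j=1,-1,0$. Put
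$$G=1-\frac{f_+-f_-}2,\qquad H=\frac{f_++f_-}2,\qquad e=\mathbb EG .$$
Then $0\le G\le2$, $|H|\le\min\{1,G\}$ and $\|f-f^\ell\|_1=(1-\bar p)e$. Since $c_j=\sqrt{1-\bar p}\,(1-e)$, we have $e\le12\sqrt\rho=0.0012$. Since $\mathbb Ef=(1-\bar p)\mathbb EH+\bar p\,\mathbb Ef_0$, we have $|\mathbb EH|\le6\rho^2$.

Hölder's inequality and (5) give $\sqrt{\Lambda(H)}\le3^{1/4}\|H\|_{4/3}\le3^{1/4}e^{3/4}$, so $\Lambda(H)\le0.06e$. By (4),
$$\mathbb E\mu_G^2\le e^2+4\rho^2e\le0.002e,\qquad \operatorname{Var}\mu_H\le0.07\rho^2e.\tag{6}$$

Writing $z=z(V_j)$ and $q=q(V_j)$, we have
$$\mu_f=z(1-\mu_G)+(1-q)\mu_H+q\mu_{f_0},\qquad \mu_{f^\ell}=z+q\mu_{f_0}.$$

Fix $\zeta\in\mathcal D$ and all signals of agent 2 other than $V_j$. Averaged over $V_j=\pm\zeta$, the quantity $|\mu_{f^\ell}|$ equals $\zeta$. The same average of $|\mu_f|$ equals
$$\max\big\{\zeta|1-\mu_G|,\ |(1-p)\mu_H+p\mu_{f_0}|\big\}\le\zeta\Big(1-\mu_G+\frac{\mu_G^2}2\Big)+\frac{(\mu_H-\mathbb EH)^2}\rho .$$
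For the first entry of the maximum, use $|1-x|\le1-x+x^2/2$. The second entry is at most
$$|\mu_H-\mathbb EH|+7\rho^2\le\frac{(\mu_H-\mathbb EH)^2}{\rho}+\frac\rho2,$$
and $1-x+x^2/2\ge1/2$.

By (6), the expectation of the bound is at most $\zeta-0.9\rho e$. The remaining event $V_j\in\{*,0\}$ has probability at most $2\rho^3$, and on it $|\mu_f-\mu_{f^\ell}|\le\mu_G$. Therefore
$$\mathbb E|\mu_f|-\mathbb E|\mu_{f^\ell}|\le-0.9\rho e(1-2\rho^3)+2\rho^3e\le-\rho e/2 .\qquad∎$$

Let $\Psi$ be the set of functions on $[-1,1]$ of the form
$$\psi(x)=|x|+\sum_lw_l(|x|-\theta_l)_+,$$
where the sum is finite, $\theta_l,w_l\ge0$, and $\sum_lw_l\le\rho^2$. Note that $\psi^*\in\Psi$. Define
$$(\mathcal T\psi)(x)=\mathbb E\,\psi\big(z(V)+q(V)x\big),\qquad\lambda=\beta+\rho^3p .$$

**Lemma 3.** *For every $\psi\in\Psi$ there are a constant $c$ and a function $\psi'\in\Psi$ with $\mathcal T\psi=c+\lambda\psi'$.*

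*Proof.* The image of $|x|$ is $\mathbb E|z(V)|+\lambda|x|$. It remains to show that the image of a hinge $(|x|-\theta)_+$ is a constant plus hinges of total weight at most $\lambda$.

The blank contributes the same hinge with weight $\beta$. The signal $0$ contributes $\rho^3p\,(|x|-\theta/p)_+$, which vanishes on $[-1,1]$ unless $\theta<p$.

A pair of signals $\pm\zeta$, each of probability $\kappa\le1/(4K)$, contributes
$$\kappa\big[(\zeta-\theta+px)_++(\zeta-\theta-px)_+\big]=2\kappa(\zeta-\theta)_++\kappa p\Big(|x|-\frac{|\zeta-\theta|}p\Big)_+ .$$
The last hinge vanishes on $[-1,1]$ unless $|\zeta-\theta|<p$. At most $2p/\delta=8/\rho^2$ values of $\zeta$ satisfy this, and their total weight is at most $p^2/\rho^2\le\rho^3p$. They occur only if $\theta>\rho-p>p$, in which case the signal $0$ contributes nothing. ∎

For a function $f$ of $t$ signals, define its *deficit* by
$$D_t(\psi,f)=(\mathcal T^t\psi)(0)-\mathbb E\,\psi(\mu_f)+2|\mathbb Ef| .$$
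Observe that $(\mathcal T^t\psi^*)(0)=v_t$.

**Lemma 4.** *Let $\psi\in\Psi$, $0\le n\le t$ and $f:\{-1,0,1\}^t\to[-1,1]$. Some list $\ell$ of length $n$ satisfies*
$$D_t(\psi,f)\ge\tfrac14\rho^2\lambda^n\|f-f^\ell\|_1 .$$
*In particular, every deficit is nonnegative.*

*Proof.* We use induction on $t$. For $t=0$, $f$ is a constant and $D_0=2|f|-\psi(f)\ge0$.

Let $t\ge1$, and suppose first that the hypothesis of Lemma 2 fails. We have $(\mathcal T^t\psi)(0)\ge\mathbb E|z(V)|\ge\rho-2\rho^4$ and $\psi(x)\le|x|+\rho^2$. Hence $D_t\ge\rho^2/2$. Any list works, since $\|f-f^\ell\|_1\le2$.

Otherwise, let $j$ be the coordinate given by Lemma 2, let $\tilde f$ be the corresponding modification of $f$, and put $d=\|f-\tilde f\|_1$. Let $f_0$ be the restriction of $f$ to $U_j=0$. The function $\psi(x)-|x|$ is $\rho^2$-Lipschitz. Lemmas 2 and 3 therefore give
$$\mathbb E\psi(\mu_f)\le\mathbb E\psi(\mu_{\tilde f})-(\rho/2-\rho^2)d=c+\lambda\,\mathbb E\psi'(\mu_{f_0})-(\rho/2-\rho^2)d .$$
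Also $(\mathcal T^t\psi)(0)=c+\lambda(\mathcal T^{t-1}\psi')(0)$. Hence
$$D_t(\psi,f)\ge(\rho/2-\rho^2)d+\lambda D_{t-1}(\psi',f_0)+2|\mathbb Ef|-2\lambda|\mathbb Ef_0| .$$
Now $\bar p\,|\mathbb Ef_0|=|\mathbb E\tilde f|\le|\mathbb Ef|+d$ and $\lambda\le2\rho^3\bar p$. It follows that
$$D_t(\psi,f)\ge\rho d/4+\lambda D_{t-1}(\psi',f_0).$$

With the induction hypothesis, this proves the claim for $n=0$. For $n\ge1$, take the list $\ell_0$ of length $n-1$ that the induction hypothesis gives for $(\psi',f_0)$. Put $j$, with its sign, in front of it. The resulting list $\ell$ satisfies
$$\|f-f^\ell\|_1=d+\bar p\,\|f_0-f_0^{\ell_0}\|_1,$$
and the claim follows. ∎

For a word $x\in\mathcal D^s$, put
$$[x]=\sum_{i=1}^sp^{i-1}x_i,\qquad R(x)=\frac{\theta^*-[x]}{p^s}.$$
Thus $R(x)$ is the threshold that remains after reading $x$. The next lemma is a quantitative instance of the fact that arithmetic in a non-Pisot base has infinitely many carries [19].

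**Lemma 5.** *For $s\ge2$ there are words $x^1,\dots,x^{2^s}$ and $y^1,\dots,y^{2^s-1}$ in $\mathcal D^s$ such that*
$$R(x^1)<[y^1]<R(x^2)<\dots<[y^{2^s-1}]<R(x^{2^s}),$$
*and consecutive terms differ by at least $2p^s$.*

*Proof.* Let $I=[\theta^*-\rho^2/4,\ \theta^*+\rho^2/4)$. For $\theta\in I$, the set $\theta-pI$ is a half-open interval of length $2\delta$ inside $[\rho,\rho+\rho^2]$. So exactly two digits $\zeta\in\mathcal D$ satisfy $(\theta-\zeta)/p\in I$, and they differ by $\delta$.

Starting at $\theta^*$ and making this choice $s$ times gives $2^s$ words $x$ with $R(x)\in I$. Suppose that two of them, $x$ and $x'$, first differ at position $i_0$. Write $x_i-x_i'=\delta\Delta_i$, where the $\Delta_i$ are integers and $\Delta_{i_0}=\pm1$. Then
$$\frac{2^{s+1-i_0}}\delta\big(R(x')-R(x)\big)=\sum_{i=i_0}^s\Delta_i\,K^{s+1-i}\,2^{i-i_0}$$
is an odd integer. Hence $|R(x)-R(x')|\ge\delta2^{-s}\ge6p^s$. The last inequality uses $s\ge2$ and $\delta\ge24p^2$.

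Order the words by $R$. The midpoint $\theta$ of two consecutive values lies in $I$. Running the same digit selection from $\theta$ gives a word $y$ with $\theta-[y]\in p^sI\subset[0,p^s]$. These words have the stated properties. ∎

### Proof of Theorem 3

Fix a profile, and let $f=\mathbb E[A^1_t|U_{1:t}]$. Define agent 2's regret by
$$\operatorname{reg}(x,a^2)=\psi^*(x)-\phi(x,a^2)\ge0.$$
The agents randomize independently, actions do not affect signals, and $\phi$ is affine in its first argument. The two expected utilities are therefore $\mathbb E\phi(\mu_f,A^2_t)\pm2\mathbb Ef$, and
$$v_t-\min_iJ^i_t=D_t(\psi^*,f)+\mathbb E\operatorname{reg}(\mu_f,A^2_t).\tag{7}$$
Both terms on the right are nonnegative, the first by Lemma 4. This proves (i).

For (ii), suppose that the profile has memory size $k<2^s-1$ and that (7) is at most $\varepsilon=\beta^{11s}$.

*Step 1: Agent 2 nearly best-responds to a list.* Lemma 4 gives a list $\ell$ of length $4s$ with
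$$\|f-f^\ell\|_1\le4\varepsilon\rho^{-2}\lambda^{-4s}.$$
Put $\hat\mu=\mu_{f^\ell}$. Regret is $4$-Lipschitz in $x$, and $\lambda\ge\beta$. Hence
$$\mathbb E\operatorname{reg}(\hat\mu,A^2_t)\le17\varepsilon\rho^{-2}\beta^{-4s}.\tag{8}$$

*Step 2: A cut that works for every order.* We use a cut argument for ordered branching programs, as in [20]. Choose $t_0<t$ such that exactly $2s$ listed times are at most $t_0$. Call these times *early* and the other listed times *late*.

If the first half of the list contains at least $s$ early times, then the second half contains at least $s$ late times. Otherwise, the first half contains at least $s$ late times and the second half contains at least $s$ early times. We can therefore select $s$ times from each half so that one group is entirely early and the other is entirely late.

For words $x$ and $y$ from Lemma 5, let $E(x,y)$ be the following event.

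- On the selected times of the first half, the values $\epsilon_iV_{j_i}$, read in list order, spell $x$.
- On the selected times of the second half, they spell $y$.
- All other listed signals of agent 2 are blank.

Unlisted signals are unrestricted. Every value of $V$ has probability at least $\beta$, so $\mathbb P(E(x,y))\ge\beta^{4s}$.

A blank has $z=0$ and $q=1$. On $E(x,y)$ we therefore have
$$\hat\mu=[x]+p^s[y]+p^{2s}\xi,$$
where $\xi\in[-1,1]$ is the conditional mean of $f$ with the listed coordinates set to zero. Thus $\hat\mu>0$, and
$$\hat\mu-\theta^*=p^s\big([y]-R(x)\big)+p^{2s}\xi .$$
By Lemma 5, this has the sign of $[y]-R(x)$ and absolute value at least $p^{2s}$.

Call agent 2's decision *correct* on $E(x,y)$ if he raises exactly when $[y]>R(x)$. An incorrect decision has regret at least $\rho^2p^{2s}\ge\rho^2\beta^{2s}$. By (8), for every pair $(x,y)$,
$$\mathbb P(\text{incorrect}\mid E(x,y))\le17\rho^{-4}\beta^{-10s}\varepsilon=17\rho^{-4}\beta^s<2^{-s-1}.\tag{9}$$

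*Step 3: Counting memory states.* Call the word placed on the early group the early word, and the other the late word. Signals are independent over time. Given $E(x,y)$, the law of $M^2_{t_0}$ therefore depends only on the early word. Given also $M^2_{t_0}$, the probability of raising at time $t$ depends only on that memory state and the late word.

There are at least $2^s-1>k$ early words. So two of them share a most likely memory state, and this state has probability at least $1/k$ under each.

By the interlacing in Lemma 5, some late word requires opposite decisions for these two early words. The two error probabilities then sum to at least $1/k>2^{-s}$. This contradicts (9) and proves (ii).

Taking $t=T$ and $s=\lfloor T/4\rfloor$ gives the last assertion. ∎

### Proof of Theorem 4

For $k\ge2$, take $s=\lceil\log_2(k+2)\rceil$. Then $2\le s\le3\log_2k$ and $k<2^s-1$. Theorem 3(ii) gives the first assertion with $c=33\log_2(1/\beta)$.

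For $t\ge n$ we have $|Q_t-Q_n|\le\prod_{j\le n}q(V_j)$, and the right side has expectation $\bar p^{\,n}$. Since $\psi^*$ is $2$-Lipschitz, $|v_t-v_n|\le2\bar p^{\,n}$. So $v_\infty$ exists. It lies in $(0,1)$ because $v_t\ge\mathbb E|z(V)|$ and $|Q_t|\le3\rho$.

Let $L=4K+4$ be the number of values of $V$, and put $n=\lfloor\log_Lk\rfloor$. With memory size $k$, each agent can store his first $n$ signals and apply the time-$n$ rule of $g^*$ in every later period. Both agents then receive $v_n\ge v_\infty-2\bar p^{\,n}$. The second assertion follows for any positive $c'<\log_L(1/\bar p)$. ∎
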